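# Newsboy Duopoly with Cheap Talk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two competing newsboys will tell each other their private unit costs when announcements are free and unverifiable. Costs are independent of demand, initial demands have a connected support containing the origin, and demands have no atoms away from zero. We show that truthful announcements form an equilibrium for every cost prior if and only if the initial demands are comonotonic. The same condition is necessary and sufficient for complete information to be best for each firm, at every cost realization, among all information structures. For perfect substitutes and a strictly increasing deterministic split, complete information also minimizes the industry stock-out probability. It minimizes expected lost sales for every prior exactly when demand has an increasing failure rate. In contrast, with an everywhere positive joint demand density and two independent types per firm, a round of talk reveals nothing. Finally, we extend truth-telling to any number of firms serving a deterministic customer flow of random length in order of arrival, and we bound the gain from lying when linear market shares are subject to bounded noise.

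*Keywords:* Competitive newsboy problem, cheap talk, information sharing, comonotonicity

## 1. Introduction

A newsboy orders before demand is known. When he has a rival, some of the customers whom the rival turns away come to him. His best order then depends on the rival's order, and through it on the rival's cost.

Körpeoğlu, Şen and Güler (2008) study this game when each firm privately knows whether its cost is high or low and industry demand is split by an increasing deterministic rule. They find that the type with the highest cost orders exactly what it would order without any spillover. The firms in their model do not communicate.

In this paper we let them talk. At first sight talk should be useless. Order quantities are strategic substitutes and each firm wants its rival to order less, so each should claim a low cost. This logic rules out informative cheap talk in the standard linear Cournot model. But the highest-cost type above has nothing to gain from such a claim, and we ask how far that indifference extends.

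It extends to every type. With a deterministic split and truthful announcements, the firm with the higher cost runs out first. A rival whose cost is above mine already orders its stand-alone quantity, and no claim can push it lower. A rival whose cost is below mine can be induced to order less. However, it will still have stock at every demand level that I find worth serving, so I gain nothing. The firms can therefore reach the complete-information outcome without verification, transfers or a mediator.

Our main result is that, under a regularity assumption, this happens for exactly one dependence structure. Truth-telling is an equilibrium for all cost priors if and only if the initial demands are comonotonic. When they are, no other information structure gives either firm more at any cost realization. When they are not, there is a two-type prior under which even a mediator cannot bring about the complete-information orders. We also determine when customers gain from revelation, for perfect substitutes and a deterministic split.

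Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the characterization, the results on customers and on demands with a joint density, and the extension to many firms. Section 5 treats linear market shares, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

Inventory competition under complete information is studied by Parlar (1988) for independent demands and by Lippman and McCardle (1997) for general splitting rules. Netessine and Rudi (2003) treat many firms, and Mahajan and van Ryzin (2001) let customers choose sequentially among the firms that have stock. Jiang et al. (2011) introduce asymmetric demand information under a regret criterion.

The closest work is Körpeoğlu et al. (2008), published as Güler et al. (2018). We use two of their ideas. No type orders less than its stand-alone quantity (their Claim 4), and the highest-cost type orders exactly that quantity (their Lemmas 4 and 5).

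In Cournot oligopoly, Gal-Or (1986) and Shapiro (1986) show that firms gain from committing to share costs, and Shapiro shows that consumers lose. Without commitment, Okuno-Fujiwara et al. (1990) obtain revelation from verifiable evidence and Ziv (1993) obtains it from costly signals. Goltsman and Pavlov (2014) give conditions under which cheap talk about costs transmits nothing. They construct informative equilibria when these conditions fail and show that a mediator can help. Dai and Merotto (2026) study further when mediation is possible. Our Theorem 3 follows the no-communication logic of Goltsman and Pavlov and of Baliga and Morris (2002).

In operations, Chu et al. (2017) and Berman et al. (2019) obtain credible cheap talk between a supplier and a buyer. Our firms are horizontal rivals.

Our positive results are related to serial cost sharing (Moulin and Shenker 1992), where an agent is unaffected by demands larger than his own and truthful reporting is a dominant strategy. Cachon and Lariviere (1999) study truth-inducing rules for allocating capacity. In those settings a mechanism enforces the quantities. Here a firm may lie, hear its rival, and then order whatever it likes. To our knowledge, neither the resulting characterization nor its welfare consequences have appeared before.

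## 3. A Model of Newsboy Duopoly with Cheap Talk

There are two risk-neutral firms. We write $j$ for the rival of firm $i$.

### 3.1. Industry and Firm Demands

The initial demands $(D_1,D_2)$ are nonnegative random variables, and industry demand is $D=D_1+D_2$. If firm $j$ orders $y$, the effective demand of firm $i$ is
$$R_i(y)=D_i+a_i(D_j-y)^+,\qquad a_i\in(0,1].$$
The items are *perfect substitutes* if $a_1=a_2=1$. In that case $R_i(y)=\max\{D_i,D-y\}$. All our duopoly results use the following assumption.

**Assumption 1.** The support $\Sigma$ of $(D_1,D_2)$ is connected and contains the origin. For all $i$ and $y\ge0$, neither $D_i$ nor $R_i(y)$ has an atom in $(0,\infty)$.

Assumption 1 holds if $(D_1,D_2)$ has a positive density on $(0,\infty)^2$. It also holds for a *deterministic split*, by which we mean the following. Demand $D$ has a continuous positive density $g$ on $(0,\bar d)$, with $\bar d\le\infty$. The initial demands are $D_1=s(D)$ and $D_2=\hat s(D)=D-s(D)$, where $s$ and $\hat s$ are nonnegative, continuous and strictly increasing.

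The initial demands are *comonotonic* if $\Sigma$ contains no points $d,d'$ with $d_1>d_1'$ and $d_2<d_2'$. Equivalently, $(D_1,D_2)$ has the law of its two quantile functions evaluated at one uniform random variable (Dhaene et al. 2002). A deterministic split is comonotonic.

We write $\overline G(x)=\Pr(D>x)$ and $K(c)=\min\{x\ge0:\overline G(x)\le c\}$.

### 3.2. Cost and Information Structures

The selling price is 1, and leftovers are worthless. The unit costs $C_1,C_2\in(0,1)$ are drawn from a common prior. They may be correlated with each other, but they are independent of demand. The *type set* of firm $i$ is the support of $C_i$ in $(0,1)$.

An *information structure* gives each firm a signal $t_i$ that includes its own cost. The signals are jointly independent of demand. No communication and complete information are two examples.

A *communication procedure* is any exchange of costless, unverifiable messages, direct or through a mediator, after which each firm is free to order any quantity. Each equilibrium of such a procedure generates an information structure, and its orders form a Bayesian–Nash equilibrium under that structure.

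### 3.3. Actions, Strategies and Payoffs

If firm $i$ has cost $c$ and the orders are $x$ for firm $i$ and $y$ for its rival, its *ex post* profit is
$$\pi_i(x,y,c)=E\min\{x,R_i(y)\}-cx .$$
The expectation is over demand only. Let $V_i(c,y)=\max_{x\ge0}\pi_i(x,y,c)$. The *stand-alone* order is
$$Q_i^o(c)=\min\{x\ge0:\Pr(D_i>x)\le c\}.$$
Under complete information there is a unique equilibrium (Lemma 1). We denote its orders by $Q_i^*(c_i,c_j)$, with own cost first, and its profits by $\Pi_i^*(c_i,c_j)$.

In the *cheap talk game*, the firms simultaneously announce elements $m_1,m_2$ of their type sets and then order. Under *truth-telling*, each firm announces its cost, believes its rival's announcement, and orders a best response to $Q_j^*(m_j,m_i)$. These orders are optimal after any announcements, including a firm's own lie. Hence truth-telling is an equilibrium exactly when
$$E\big[V_i(c_i,Q_j^*(C_j,m_i))\mid C_i=c_i\big]\le E\big[\Pi_i^*(c_i,C_j)\mid C_i=c_i\big]\tag{1}$$
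for both firms and all $c_i,m_i$ in the type set of firm $i$.

## 4. Equilibrium Announcements

### 4.1. Preliminary Observations

We begin with standard facts, in the form that we need under Assumption 1.

**Claim 1.** *Let firm $i$ have cost $c$ and face a random order $Y\ge0$ that is independent of demand. Put $R=R_i(Y)$.*

*(i) The best response is unique, is continuous in $c$, and equals $\min\{x\ge0:\Pr(R>x)\le c\}$. A quantity $x>0$ is the best response if and only if $\Pr(R>x)=c$.*

*(ii) The best response is at least $Q_i^o(c)$. It is at most $Q_i^o(c-\eta)$ if $\Pr(R\ne D_i)\le\eta<c$.*

*(iii) If $Y$ is replaced by $Y'\ge Y-t$, where $t\ge0$, the best response and the optimal profit rise by at most $a_it$.*

**Lemma 1.** *The complete-information game has a unique equilibrium, and it is continuous in $(c_1,c_2)$.*

The most that a firm can hope for is that its rival orders the stand-alone quantity. We therefore define the *temptation* of firm $i$ as
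$$\Delta_i(c_i,c_j)=V_i(c_i,Q_j^o(c_j))-\Pi_i^*(c_i,c_j)\ge0 .$$
It is the supremum of the gain from lying, and the same lies approach this supremum whatever the rival's cost.

**Lemma 2.** *For every $m\in(0,1)$, $V_i(c_i,Q_j^*(c_j,m))\le\Pi_i^*(c_i,c_j)+\Delta_i(c_i,c_j)$. The left side converges to the right side as $m\downarrow0$.*

The next lemma is the main step.

**Lemma 3.** *$\Delta_1$ and $\Delta_2$ vanish on $(0,1)^2$ if and only if the initial demands are comonotonic.*

A lie pays only if two things happen. The rival must be stocking for my overflow, so that my announcement can move it. I must also receive some of the rival's overflow while I still have stock. The first requires that I sometimes run out first, and the second that the rival sometimes does. Comonotonicity excludes one of these at every pair of orders. For the converse, we start from two discordant points of $\Sigma$ and construct costs at which both occur.

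### 4.2. When Talk Is Truthful

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) The initial demands are comonotonic.*

*(ii) Truth-telling is an equilibrium for every prior.*

*(iii) Truth-telling is an equilibrium for some prior under which the costs are independent and both type sets are $(0,1)$.*

*(iv) For every prior under which one cost is known and the other takes two values, some communication procedure has an equilibrium that yields the complete-information orders.*

*(v) For every prior, information structure and Bayesian–Nash equilibrium, the ex post profit of each firm $i$ is almost surely at most $\Pi_i^*(C_i,C_j)$.*

An uninformative equilibrium of the cheap talk game may exist as well. Part (v) gives the firms a reason to select the truthful one, since neither would prefer another even after learning both costs.

**Corollary 1.** *With comonotonic demands, truth-telling is an equilibrium for every prior. When $c_i\le c_j$, its orders are*
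$$Q_j^*=Q_j^o(c_j),\qquad Q_i^*=Q_i^o(c_i)+a_i\big[Q_j^o(c_i)-Q_j^o(c_j)\big].\tag{2}$$

This applies in particular to the deterministic splits of Körpeoğlu et al. (2008). Once the firms can talk, the prior drops out of their orders.

### 4.3. The Effect on Customers

For perfect substitutes, industry sales are $\min\{D,Q_1+Q_2\}$. Given the orders, the probability that some customer goes unserved is $Z=\overline G(Q_1+Q_2)$. With a deterministic split and complete information, (2) gives $Z=\min\{C_1,C_2\}$.

**Theorem 2.** *Assume perfect substitutes, a deterministic split and $E[D]<\infty$.*

*(i) For every prior, information structure and Bayesian–Nash equilibrium,*
$$E\,\varphi(Z)\ge E\,\varphi(\min\{C_1,C_2\})$$
*for all continuous, nondecreasing, convex $\varphi$ on $[0,1]$. In particular, complete information minimizes the industry stock-out probability.*

*(ii) If the failure rate $g/\overline G$ is nondecreasing, complete information minimizes expected lost sales for every prior. Otherwise, there is a prior with one known cost and one two-valued cost for which an equilibrium without communication has strictly smaller expected lost sales.*

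With an increasing failure rate, then, cost sharing is weakly better for both firms and for expected sales to customers. The conflict between firms and consumers that Shapiro (1986) finds in Cournot competition does not arise.

### 4.4. Demands with a Joint Density

Theorem 1 concerns full revelation. In the two-type cost model, a joint density for demand rules out partial revelation too.

**Theorem 3.** *Suppose that $(D_1,D_2)$ has a positive density on $(0,\infty)^2$, and that the costs are independent and take two values each. Let the firms exchange one round of simultaneous messages from arbitrary finite sets. In every equilibrium, every message sent with positive probability leaves the prior unchanged.*

Thus the same firms, with the same costs, can reveal everything under a deterministic split and nothing under independent demands with positive densities.

### 4.5. More Than Two Firms

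Let $n$ firms serve customers in order of arrival, in the spirit of Mahajan and van Ryzin (2001). Customers form a continuum indexed by $z\in[0,D]$, where $D$ has a positive density on $(0,\bar d)$ and is independent of costs.

When the set of firms with stock is $S$, firm $i\in S$ sells at rate $\lambda_i(z,S)>0$. These rates are deterministic and locally integrable in $z\geq 0$. We assume only that the items are substitutes:
$$\lambda_i(z,S)\ge\lambda_i(z,S')\quad\text{whenever } i\in S\subseteq S'.$$
This allows any random-utility choice model with positive choice probabilities. For public announcements $m=(m_1,\dots,m_n)$, put
$$S^m(z)=\{j:K(m_j)>z\},\qquad Q_j^*(m)=\int_0^{K(m_j)}\lambda_j(z,S^m(z))\,dz .$$

**Theorem 4.** *Fix costs $c=(c_1,\dots,c_n)$. Suppose that all firms other than $i$ announce their costs and order according to $Q^*$. No announcement and order gives firm $i$ more than announcing $c_i$ and ordering $Q_i^*(c)$. Hence $Q^*(c)$ is a complete-information equilibrium, and truth-telling is an equilibrium for every prior.*

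The order of service matters. In the model of Netessine and Rudi (2003), only excess *initial* demand spills over, and there the conclusion can fail. Let three firms have the same initial demand $X$, uniform on $(0,1)$, and let
$$R_2=X+(X-Q_1)^+,\quad R_3=X+(X-Q_2)^+,\quad R_1=X+(X-Q_3)^+ .$$
At costs $(0.1,0.6,0.5)$, the equilibrium has $Q_2=0.4$ and $Q_3=0.6$. If firm 1 announces $0.7$ and is believed, then $Q_2=Q_3=0.5$. Firm 1 gains by *overstating* its cost.

## 5. A Special Case: Linear Market Shares

In this section the items are perfect substitutes.

### 5.1. Noisy Shares

Exact comonotonicity is a strong requirement. Truth-telling is nevertheless stable under small bounded departures from it.

**Theorem 5.** *Let Assumption 1 hold, and let $D$ have a density bounded by $\bar g$. Suppose that $|D_i-s_iD|\le\varepsilon$ almost surely, where $s_1,s_2>0$ and $s_1+s_2=1$. Then*
$$\Delta_i\le\frac{8\bar g\,\varepsilon^2}{s_i^3s_j},\qquad\text{and}\qquad\Delta_i=0\ \text{ whenever }\ |c_1-c_2|\ge\frac{2\bar g\,\varepsilon}{s_1s_2}.$$
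*The order $\varepsilon^2$ cannot be improved.*

If the type sets are finite and disjoint, truth-telling therefore remains an exact equilibrium for all small $\varepsilon$. For an arbitrary prior, a penalty for lying of order $\varepsilon^2$ sustains it. Theorem 3 shows that noise with full support behaves differently.

### 5.2. Uniform Demand

Let $D$ be uniform on $(0,1)$ and $D_1=D_2=D/2$. Each firm independently has cost $c_H$ with probability $p$ and cost $c_L=c_H-\delta$ otherwise. Assume $0<2\delta\le(2-p)c_H$. The high-cost type earns its stand-alone profit with or without talk. Table 1 gives the remaining comparisons.

**Table 1. The value of talk**

| | No communication | Truth-telling |
|---|---|---|
| Low type's expected profit above stand-alone | $\dfrac{p\delta^2}{4(2-p)}$ | $\dfrac{p\delta^2}{4}$ |
| Industry stock-out probability | $c_H-\dfrac{2(1-p)\delta}{2-p}$ | $c_H-(1-p^2)\delta$ |

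Talk multiplies the profit from spillover by $2-p$. It lowers the stock-out probability by $\delta p(1-p)^2/(2-p)$.

## 6. Concluding Remarks

Whether competing newsboys can credibly share costs depends on how their demands move together. Under Assumption 1, comonotonicity is exactly the condition for truthful talk under all priors. It is also exactly the condition for complete information to be best for both firms at all cost realizations. For perfect substitutes and a deterministic split, an increasing failure rate is exactly the condition for revelation never to increase expected lost sales.

Our results have limits. The incentive to tell the truth is weak, because understating one's cost is harmless in the comonotonic duopoly, although any positive penalty for lying makes the incentive strict. We have not classified the partially revealing equilibria. The converse in Theorem 1 and the welfare comparisons are proved only for two firms. Private demand forecasts need a separate analysis, since a forecast can move the rival's stand-alone order itself.

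## Appendix A

We write $B_i(c,y)$ for the best response of firm $i$ with cost $c$ to the order $y$.

### A.1. Proof of Claim 1 and Lemmas 1–2

**Proof of Claim 1.** Each $R_i(y)$ is a continuous function of $(D_1,D_2)$, so its support is an interval containing 0. Hence $\Pr(R_i(y)>x)$ is continuous in $x\ge0$ and strictly decreasing wherever it is positive. Both properties pass to the mixture $R$. The profit from ordering $x$ is $\int_0^x(\Pr(R>z)-c)\,dz$, which gives (i). The same argument shows that $Q_i^o$ is continuous.

Part (ii) follows from $\Pr(D_i>x)\le\Pr(R>x)\le\Pr(D_i>x)+\eta$. Part (iii) follows from $R_i(Y')\le R_i(Y)+a_it$. □

In particular, $B_i$ and $V_i$ are jointly continuous, and they are nonincreasing and $a_i$-Lipschitz in $y$.

**Proof of Lemma 1.** Best responses are unique, so all equilibria are pure. The continuous map $x\mapsto B_1(c_1,B_2(c_2,x))$ sends $[0,B_1(c_1,0)]$ into itself, so an equilibrium exists.

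Suppose that $(x,y)$ and $(x',y')$ are equilibria with $x<x'$. Then $y\ge y'$ and
$$0<x'-x\le a_1(y-y')\le a_1a_2(x'-x).$$
Hence $a_1=a_2=1$, $y>y'$ and $x+y=x'+y'=:T$. By Claim 1(i),
$$\Pr(D_1>x\text{ or }D>T)\le c_1=\Pr(D_1>x'\text{ or }D>T).$$
The open set $\{x<d_1<x',\ d_1+d_2<T\}$ therefore has probability zero. Symmetrically, so does $\{y'<d_2<y,\ d_1+d_2<T\}$.

Choose $\tilde x\in(x,x')$ and $\tilde y\in(y',y)$ with $\tilde x+\tilde y<T$. The rectangle $[0,\tilde x]\times[0,\tilde y]$ has probability at most $1-c_1$, so it does not contain $\Sigma$. Since $\Sigma$ is connected and contains the origin, it has a point with $\max\{d_1-\tilde x,d_2-\tilde y\}=0$. That point lies in one of the two open null sets, a contradiction.

Continuity follows because the equilibrium is unique, locally bounded in the costs, and has a closed graph. □

**Proof of Lemma 2.** By Claim 1(ii), $Q_i^*(m,c_j)\ge Q_i^o(m)$. So the effective demand of firm $j$ differs from $D_j$ with probability at most $m$. Applying Claim 1(ii) to firm $j$ gives
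$$Q_j^o(c_j)\le Q_j^*(c_j,m)\le Q_j^o(c_j-m),\tag{3}$$
where the second inequality requires $m<c_j$. The lemma follows from the monotonicity of $V_i$ and the continuity of $V_i$ and $Q_j^o$. □

### A.2. Proof of Lemma 3 and Equation (2)

*Comonotonic demands.* We may write $D_i=Q_i^o(U)$ for both firms, with $U$ uniform on $(0,1)$. Then $R_i(y)=r_i(U,y)$, where
$$r_i(u,y)=Q_i^o(u)+a_i(Q_j^o(u)-y)^+$$
is continuous and nonincreasing in $u$. Consequently,
$$B_i(c,y)=r_i(c,y),\qquad V_i(c,y)=\int_c^1r_i(u,y)\,du.\tag{4}$$

Let $c_i\le c_j$. If $x\ge Q_i^o(c_i)$ and $u\ge c_j$, then $Q_i^o(u)\le x$, so $r_j(u,x)=Q_j^o(u)$. By (4), $B_j(c_j,x)=Q_j^o(c_j)$ for all such $x$, and $V_j(c_j,x)$ does not depend on $x$ in this range.

The first fact gives (2). It also gives $\Delta_i=0$, because firm $j$ orders its stand-alone quantity. The second fact gives $\Delta_j=0$.

*Demands that are not comonotonic.* Choose $d,d'\in\Sigma$ with $\delta_1=d_1-d_1'>0$ and $\delta_2=d_2'-d_2>0$. We first show that we may assume
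$$\delta_1>a_1\delta_2.\tag{5}$$
If $\delta_2>a_2\delta_1$, exchange the two firms and the two points. If neither inequality holds, then $a_1=a_2=1$ and $\delta_1=\delta_2$. In that case $D=R_1(0)$ has no atom at $d_1+d_2>0$. Every neighborhood of $d$ therefore contains a point of $\Sigma$ with a different coordinate sum. Replacing $d$ by such a point close to it gives $\delta_1\ne\delta_2$, so one of the two inequalities holds.

By (5), we can choose $\eta\in(0,\delta_2)$ with $a_1\delta_2+2\eta/a_2<\delta_1$. Put
$$x=d_1-2\eta/a_2>0,\qquad y=d_2+\eta>0,$$
and consider the events
$$\mathcal E=\{D_2<y<R_2(x)\},\qquad\mathcal F=\{D_2>y,\ R_1(y)<x\}.$$
Both are given by open conditions on the initial demands. At $d$ we have $R_2(x)=d_2+2\eta>y>d_2$. At $d'$ we have $d_2'>y$ and $R_1(y)=d_1'+a_1(\delta_2-\eta)<x$. Hence both events have positive probability.

Define $c_1=\Pr(R_1(y)>x)$ and $c_2=\Pr(R_2(x)>y)$. Both are positive because $d\in\Sigma$, and both are less than 1 because the origin is in $\Sigma$. By Claim 1(i) and Lemma 1, $(x,y)$ is the complete-information equilibrium at these costs.

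Now $\Pr(D_2>y)\le c_2-\Pr(\mathcal E)<c_2$, and $D_2$ has no atom at $y$. Thus $y^o:=Q_2^o(c_2)<y$. Lowering the rival's order from $y$ to $y^o$ never reduces $\min\{x,R_1\}$, and it strictly increases it on $\mathcal F$. Therefore
$$V_1(c_1,y^o)\ge\pi_1(x,y^o,c_1)>\pi_1(x,y,c_1)=\Pi_1^*(c_1,c_2),$$
so $\Delta_1(c_1,c_2)>0$. □

### A.3. Proof of Theorem 1 and Corollary 1

Assume (i). Then both temptations vanish by Lemma 3, and Lemma 2 gives (1) for every prior. This proves (ii), which implies (iii) and (iv). Together with (2), it also proves Corollary 1.

For (v), Claim 1(ii) shows that $Q_j\ge Q_j^o(C_j)$ almost surely in any equilibrium under any information structure. Hence
$$\pi_i(Q_i,Q_j,C_i)\le V_i(C_i,Q_j^o(C_j))=\Pi_i^*(C_i,C_j).$$

Now assume that (i) fails. By Lemma 3, after relabeling, $\Delta_1(c_1,c_2)>0$ for some costs.

*(iii) fails.* Take any prior as in (iii). By Lemma 2 and bounded convergence, the expected gain of type $c_1$ from announcing $m$ tends to $E\,\Delta_1(c_1,C_2)$ as $m\downarrow0$. This limit is positive, because $\Delta_1$ is continuous and nonnegative and $C_2$ has full support. So (1) fails, and with it both (iii) and (ii).

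For the remaining parts, choose $\eta>0$ with $\eta<\min\{c_1,c_2/2\}$ and so small that
$$V_1(c_1,Q_2^o(c_2-2\eta))>\Pi_1^*(c_1,c_2).\tag{6}$$
Let firm 2's cost be $c_2$. Let firm 1's cost be $c_1$ with probability $\eta$, and $\eta$ otherwise.

*(iv) fails.* Suppose that an equilibrium of some procedure yields the complete-information orders. Type $c_1$ can communicate exactly as type $\eta$ does. Firm 2 then orders $Q_2^*(c_2,\eta)$ almost surely, and type $c_1$ can best respond to this order. By (3) and (6), the deviation is profitable.

*(v) fails.* Without communication, an equilibrium exists by Claim 1 and Brouwer's theorem, and firm 2 orders a deterministic quantity $y$. Type $\eta$ orders at least $Q_1^o(\eta)$, so firm 2 receives spillover with probability at most $2\eta$. Hence $y\le Q_2^o(c_2-2\eta)$. By (6), type $c_1$ earns $V_1(c_1,y)>\Pi_1^*(c_1,c_2)$. □

### A.4. Proof of Theorem 2

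(i) Given the orders, let $w_i$ be the probability of $\{D_i>Q_i\}$. The events $\{D_1>Q_1\}$, $\{D_2>Q_2\}$ and $\{D>Q_1+Q_2\}$ are upper tails of $D$, so they are nested. The third contains the intersection of the first two and is contained in their union. Thus
$$\min\{w_1,w_2\}\le Z\le\max\{w_1,w_2\}.$$
Since $R_i=\max\{D_i,D-Q_j\}$, the probability of $\{R_i>Q_i\}$ is $\max\{w_i,Z\}$. By Claim 1, $Q_i\ge Q_i^o(C_i)>0$, and so
$$w_i\le C_i,\qquad E[\max\{w_i,Z\}\mid t_i]=C_i.\tag{7}$$

Let $A_1=\{w_1\le w_2\}$ and let $A_2$ be its complement. On $A_i$ we have $\max\{w_i,Z\}=Z$. Off $A_i$ we have $\max\{w_i,Z\}=w_i\le C_i$. Hence (7) implies
$$E[(Z-C_i)\mathbf 1_{A_i}\mid t_i]\ge0 .$$
By convexity, $\varphi(Z)\ge\varphi(C_i)+\varphi'_+(C_i)(Z-C_i)$, and $\varphi'_+\ge0$. Multiplying by $\mathbf 1_{A_i}$ and conditioning on $t_i$ gives $E[\varphi(Z)\mathbf 1_{A_i}]\ge E[\varphi(C_i)\mathbf 1_{A_i}]$. Sum over $i$ and use $\varphi(C_i)\ge\varphi(\min\{C_1,C_2\})$.

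(ii) Given the orders, expected lost sales are $\Lambda(Z)$, where $\Lambda(z)=E(D-K(z))^+$ and $\Lambda(0)=0$. This function is continuous and increasing on $[0,1]$, and on $(0,1)$
$$\Lambda'(z)=\frac{\overline G(K(z))}{g(K(z))}.$$
Since $K$ is decreasing, $\Lambda$ is convex if and only if the failure rate is nondecreasing. In that case, apply (i) with $\varphi=\Lambda$.

Otherwise, there is a point of $(0,1)$ that has no neighborhood on which $\Lambda$ is convex. Near it we can choose $z_1<z_2$ and $\theta\in(0,1)$ such that $c_1:=\theta z_1+(1-\theta)z_2$ satisfies
$$\Lambda(c_1)>\theta\Lambda(z_1)+(1-\theta)\Lambda(z_2),\qquad K(z_1)-K(z_2)<Q_2^o(z_2).$$
Let firm 1's cost be $c_1$. Let firm 2's cost be $c_{2L}=z_2$ with probability $\theta$ and $c_{2H}$ otherwise, where $c_{2H}\in(z_2,1)$ solves
$$Q_2^o(c_{2H})=Q_2^o(z_2)-\big(K(z_1)-K(z_2)\big).$$

Suppose that firm 2 places its stand-alone orders and firm 1 orders $x=K(z_1)-Q_2^o(z_2)$. Then $Z=z_1$ when firm 2's cost is low and $Z=z_2$ when it is high. Since $x\ge s(K(z_1))$, we have $w_1\le z_1\le Z$. We also have $w_2=C_2\ge Z$ and $E[Z]=c_1$. So (7) holds for both firms, and these orders form an equilibrium without communication.

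Its expected lost sales are $\theta\Lambda(z_1)+(1-\theta)\Lambda(z_2)$. Under complete information they are $\Lambda(c_1)$, which is larger. □

### A.5. Proof of Theorem 3

Let $\Phi_i(x,y)=\Pr(R_i(y)>x)$ for $x,y>0$. Because the density is positive, $\Phi_i$ is strictly decreasing in each argument, and all best responses are positive. Moreover,
$$\Phi_i(x+t,y-t)<\Phi_i(x,y)\qquad(0<t<y).\tag{8}$$
Indeed, the event on the left is contained in the event on the right, and their difference contains $\{x<D_i<x+t,\ D_j<y-t\}$.

Let $\Gamma(p,q)$ be the ordering game in which firms 1 and 2 are believed to have high costs with probabilities $p,q\in[0,1]$. We require all four types to best respond, including types of probability zero. An equilibrium exists by Brouwer's theorem.

*The equilibrium is unique.* Suppose there are two, and let $t>0$ be the largest difference between corresponding orders. Some type orders $x$ in one equilibrium and $x+t$ in the other, while its rival's orders fall by at most $t$. By (8) and monotonicity, its stock-out probability is strictly smaller in the second equilibrium. But both probabilities equal its cost.

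*Both orders of firm 2 increase strictly with $p$.* Fix $q$. Let $T_p$ map a pair $y=(y_L,y_H)$ of orders of firm 2 to firm 2's best responses against firm 1's best responses to $y$. This map is continuous, bounded and order-preserving.

Let $y=T_p(y)$ and $p'>p$. Firm 1's best responses satisfy $x_L>x_H$, so $\Phi_2(\cdot,x_H)>\Phi_2(\cdot,x_L)$. Hence $T_{p'}(y)>y$ in both coordinates. The iterates of $T_{p'}$ starting at $y$ increase to its unique fixed point, which proves the assertion.

Since $\pi_1(x,y,c)=\int_0^x\Phi_1(z,y)\,dz-cx$ is strictly decreasing in $y$ for $x>0$, the equilibrium profit of each type of firm 1 in $\Gamma(p,q)$ is strictly decreasing in $p$.

Now take an equilibrium of the game with messages. By independence, messages $m_1,m_2$ of positive probability lead to beliefs $p(m_1),q(m_2)$ and to the equilibrium orders of $\Gamma(p(m_1),q(m_2))$. The law of $m_2$ does not depend on firm 1's type or message. So among the messages in use, both types of firm 1 strictly prefer those with the smallest $p(m_1)$.

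All messages in use therefore induce the same belief. By Bayes' rule, that belief is the prior. The same argument applies to firm 2. □

### A.6. Proof of Theorem 4

Given the orders, run the customer flow along the whole half-line. Let $\tau_j\in[0,\infty]$ be the point at which firm $j$ runs out, and let $S(z)=\{j:\tau_j>z\}$. These are determined uniquely, one stock-out at a time, and do not depend on $D$.

The order of firm $i$ is at least $\int_0^{\tau_i}\lambda_i(z,S(z))\,dz$, with equality if $\tau_i<\infty$. Its expected profit is therefore at most
$$\int_0^{\tau_i}\big(\overline G(z)-c_i\big)\lambda_i(z,S(z))\,dz,\tag{9}$$
again with equality if $\tau_i<\infty$.

Write $K_j=K(c_j)$. Under the orders $Q^*(c)$ we have $\tau_j=K_j$ for all $j$. Firm $i$ then earns
$$\int_0^{K_i}\big(\overline G(z)-c_i\big)\lambda_i(z,S^c(z))\,dz.\tag{10}$$

Let firm $i$ announce $m_i$ and order any quantity, and put $m=(m_i,c_{-i})$. We claim that
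$$\tau_j\ge\min\{K_j,\tau_i\}\quad\text{for all } j\ne i.\tag{11}$$
If not, take a violating $j$ with the smallest $\tau_j$. For $z<\tau_j$, firm $i$ has stock. So does every $k\ne i$ with $K_k>z$, since otherwise $k$ would violate (11) earlier. Thus $j\in S^m(z)\subseteq S(z)$ for $z<\tau_j$. Since $\tau_j<K_j$,
$$Q_j^*(m)=\int_0^{\tau_j}\lambda_j(z,S(z))\,dz\le\int_0^{\tau_j}\lambda_j(z,S^m(z))\,dz<Q_j^*(m),$$
a contradiction.

By (11), $i\in S^c(z)\subseteq S(z)$ for $z<\min\{K_i,\tau_i\}$. On this range, $\lambda_i(z,S(z))\le\lambda_i(z,S^c(z))$. Also, $\overline G(z)-c_i$ is nonnegative below $K_i$ and nonpositive above it. Hence (9) is at most (10). □

### A.7. Proof of Theorem 5

Take $i=1$. Put
$$K_\ell=K(c_\ell),\qquad k=K_1-K_2,\qquad b=\frac{2\varepsilon}{s_1}+\frac{2\varepsilon}{s_2}=\frac{2\varepsilon}{s_1s_2}.$$
Let $(x^*,y^*)$ be the complete-information equilibrium, $y^o=Q_2^o(c_2)$ and $x^o=B_1(c_1,y^o)$. Comparing quantiles gives $|Q_\ell^o(c_\ell)-s_\ell K_\ell|\le\varepsilon$.

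*Case $k\ge b$.* We have $x^*\ge s_1K_1-\varepsilon$. If $D_1>x^*$, then
$$D>K_1-2\varepsilon/s_1\ge K_2+2\varepsilon/s_2,$$
and so $D_2>s_2K_2+\varepsilon\ge y^o$. Hence $R_2(x^*)>y^o$ if and only if $D_2>y^o$. It follows that $y^*=y^o$ and $\Delta_1=0$.

*Case $k<b$.* Firm 1 could order $x^o$ against $y^*$, and $R_1(y^*)\ge D_1$. Therefore
$$\Delta_1\le E\big[\min\{x^o,R_1(y^o)\}-\min\{x^o,D_1\}\big]=E\min\{(D_2-y^o)^+,(x^o-D_1)^+\}.\tag{12}$$
Since $R_1(y^o)\le\varepsilon+\max\{s_1D,\ D-s_2K_2\}$, comparing quantiles gives
$$x^o\le\varepsilon+s_1K_2+\mu,\qquad\mu=\max\{s_1k,k\}.$$
With $W=D-K_2$, we obtain
$$D_2-y^o\le2\varepsilon+s_2W,\qquad x^o-D_1\le2\varepsilon+\mu-s_1W.$$
The integrand in (12) is thus bounded by a triangular function of $W$, with height $\kappa=(2\varepsilon+s_2\mu)^+$ and base $\kappa/(s_1s_2)$. Hence $\Delta_1\le\bar g\kappa^2/(2s_1s_2)$.

If $k\le-b$, then $\kappa=0$. For every $k<b$, we have $\kappa\le2\varepsilon+2\varepsilon/s_1\le4\varepsilon/s_1$. This proves the bound and shows that $\Delta_1=0$ when $|k|\ge b$. The second assertion follows from $|c_1-c_2|\le\bar g|k|$.

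*Sharpness.* Let $D$ be uniform on $(0,1)$, let $\sigma$ be an independent fair sign, and put
$$D_1=D/2+\sigma\min\{\varepsilon,D/2\},\qquad\varepsilon\le1/10.$$
Assumption 1 holds. Take $c_1=c_2=1/2$, so that $y^o=1/4$. For $x,y\in[1/4,\,1/4+\varepsilon/2]$,
$$\Pr(R_i(y)>x)=1-\tfrac12\big[(2x-2\varepsilon)+(x+y)\big].$$
Hence $x^*=y^*=1/4+\varepsilon/2$. Holding firm 1's order at $x^*$ gives
$$\Delta_1\ge\int_{y^o}^{y^*}\Pr(D_2>y,\ D<x^*+y)\,dy\ge\int_{y^o}^{y^*}\tfrac12(x^*-y+2\varepsilon)\,dy\ge\frac{\varepsilon^2}{2},$$
where the middle inequality uses the event $\sigma=-1$. □

### A.8. Derivation of Table 1

Without communication, (7) is solved by
$$Q_H=\frac{1-c_H}{2},\qquad Q_L=Q_H+\frac{\delta}{2-p},$$
as in Corollary 3 of Körpeoğlu et al. (2008). The assumption on $\delta$ ensures $2Q_L\le1$, so $E[Z]=1-2(pQ_H+(1-p)Q_L)$.

The low type's marginal profit at $x$ is $1-c_L-2x$ below $Q_H$. It is $\delta-(2-p)(x-Q_H)$ between $Q_H$ and $Q_L$. Integrating gives the profit
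$$\frac{(1-c_L)^2}{4}+\frac{p\delta^2}{4(2-p)},$$
whose first term is the stand-alone profit.

Under truth-telling, (4) shows that the low type earns $\delta^2/4$ above its stand-alone profit against a high-cost rival, and nothing extra against a low-cost rival. Finally, $E[Z]=E\min\{C_1,C_2\}=c_H-(1-p^2)\delta$. □
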